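\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\thealgorithm}{AIP--PMM}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{An Interior Point-Proximal Method of Multipliers for Semi-Definite Programming with Square-Root Complexity and Optimal Dependence on the Regularization}
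\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pougkakiotis and Gondzio proved that their inexact Interior Point-Proximal Method of Multipliers (IP-PMM) solves a linear Semi-Definite Programming (SDP) problem of order $n$ in $O(n^4\log(1/\varepsilon))$ iterations. They require strict feasibility, linearly independent constraints, and a regularization that vanishes with the barrier parameter. In this paper we keep their Newton matrix and change the rules for the parameters and the proximal estimates. The resulting method needs only the existence of a KKT point, and its regularization never falls below a level $\delta\geq 0$ chosen by the user. It stops after $O(\sqrt{n}\log(2+LD/\varepsilon)+\delta D/\varepsilon)$ inexact Newton steps, where $L$ bounds the norm of the constraint operator and $D$ measures the unknown distance to a solution. Thus $n^4$ is replaced by $\sqrt n$, and a non-vanishing regularization costs only an additive term, independent of the dimension. This term decreases automatically under a H\"olderian error bound, and is logarithmic in $1/\varepsilon$ under a Lipschitzian one. In each case we show that it is optimal, up to a constant factor, in a broad class of regularized Newton methods. We also characterize the existence of a KKT point in terms of the iterates.
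\end{abstract}

\section{Introduction}

Semi-Definite Programming (SDP) is a standard modelling tool in control, structural design and combinatorial optimization, and Interior Point Methods (IPMs) are the usual way to solve such models accurately. For matrices of order $n$, the classical iteration bound is $O(\sqrt n\log(1/\varepsilon))$. It is attained from a feasible, well-centred point \cite{Monteiro,NN}, or after embedding the problem in a self-dual one \cite{dKRT}. When the number $m$ of constraints is small, a different barrier replaces $\sqrt n$ by $\sqrt m$, up to logarithmic factors \cite{SongZhang}. For infeasible IPMs applied to the original problem, the standard bounds are $O(n\log(1/\varepsilon))$ with exact directions \cite{PotraSheng} and $O(n^2\log(1/\varepsilon))$ with inexact ones \cite{ZhouToh}. These results concern non-regularized Newton systems, which can become severely ill-conditioned, and are singular if the constraints are dependent.

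A common remedy is to add multiples of the identity to the primal and dual blocks of the Newton matrix \cite{AltmanGondzio}. Friedlander and Orban \cite{FriedlanderOrban} interpreted this through Rockafellar's Proximal Method of Multipliers (PMM) \cite{Rock}, and Dehghani, Goffin and Orban \cite{DGO} extended their convergence theory to SDP. Pougkakiotis and Gondzio obtained the first polynomial bounds for such a scheme, the Interior Point-Proximal Method of Multipliers (IP-PMM), for quadratic programming \cite{PGQP} and then for SDP with inexact directions \cite{PG}. The main theorem of \cite{PG} gives $O(n^4\log(1/\varepsilon))$ iterations. It assumes primal and dual strict feasibility, a solution of norm $O(\sqrt n)$, and a full-rank constraint matrix with singular values bounded above and below. The rank-deficient case is left there as an open problem.

In \cite{PG} the regularization equals the barrier parameter, as it does on the regularized central path of \cite{CSO}, and so it disappears as a solution is approached. Implementations, including that of \cite{PGQP}, keep it above a positive threshold. A fixed regularization is covered by the proximal-stabilized methods of Cipolla and Gondzio \cite{CG,CGSDP}, in which an IPM solves each sub-problem of an outer proximal point iteration. For linear programming the inner IPM is known to be polynomial \cite{CGZ}. With Halpern's anchoring \cite{Halpern}, an outer iteration of this kind needs $O(1/\varepsilon)$ sub-problems, and restarts improve on this under error bounds \cite{Diakonikolas,Lieder,ParkRyu,ZhangZhang}. A bound on the number of Newton steps assembled from such results is the \emph{product} of an outer and an inner count.

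In this paper we show that the product can be replaced by a \emph{sum}. We present an anchored IP-PMM, which solves one Newton system per iteration, inexactly, with a regularization of at least a prescribed $\delta\geq0$. If the problem has a KKT point, the method reduces the infeasibility to $\varepsilon$ and the complementarity gap to $\varepsilon D$ within
\begin{equation}\label{eq:intro}
O\Big(\sqrt n\,\log\Big(2+\frac{LD}{\varepsilon}\Big)+\frac{\delta D}{\varepsilon}\Big)
\end{equation}
iterations (Theorem \ref{thm:main}). Here $L$ is an upper bound on the norm of the constraint operator and on $\delta/\sqrt n$, while $D$ measures the distance from an initial guess to the solution set. The hidden constant is absolute. Under the assumptions of \cite{PG} this gives $O(\sqrt n\log(1/\varepsilon))$ iterations (Corollary \ref{cor:PG}). Since no rank or Slater condition is used, it also gives a polynomial IP-PMM for the case left open there. Under an error bound with constant $\kappa$ and exponent $\theta<1$, the last term of \eqref{eq:intro} improves to $\delta\kappa\varepsilon^{\theta-1}/(1-\theta)$. For $\theta=1$ it improves to $\delta\kappa\log(2+D/(\kappa\varepsilon))$, so that the method converges linearly while its normal equations have uniformly bounded condition numbers. The algorithm is not given $D$, $\kappa$ or $\theta$. All three forms of the last term are matched by a lower bound (Theorem \ref{thm:lower}). The first term is the classical one for the logarithmic barrier, and we do not improve on it. We are not aware of an earlier bound in which the costs of the barrier and of the regularization are additive.

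The analysis does not rest on a uniform lower bound for the step-length. We show instead that the second-order term which forces a step to be short also produces, through the regularization, a proportional decrease of a squared residual. Hence short and long steps make the same guaranteed progress. The other ingredients are borrowed: Halpern's anchoring, the extragradient update of Solodov and Svaiter \cite{SolodovSvaiter}, a smoothed starting point as in Chen, Goulart and Jones \cite{CGJ}, and, for the lower bound, the tridiagonal construction of Nemirovsky and Nesterov \cite{Nemirovsky,Nesterov}.

Section \ref{sec:prelim} collects notation and background, and Section \ref{sec:alg} describes the algorithm. The complexity bound and global convergence are proved in Section \ref{sec:conv}, and the lower bound in Section \ref{sec:lower}. Section \ref{sec:duality} treats problems that may have no KKT point, and Section \ref{sec:concl} concludes.

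\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Primal-Dual Pair of SDP Problems}

Let $\Sn$ be the space of real symmetric matrices of order $n$, with $\langle X,Z\rangle=\Tr(XZ)$. Given $C\in\Sn$, $b\in\R^m$ and a linear map $\A\colon\Sn\to\R^m$ with adjoint $\A^*$, we study the pair
\begin{align}
&\min_{X}\ \langle C,X\rangle\quad\text{s.t.}\quad \A X=b,\ X\succeq0,\tag{P}\label{P}\\
&\max_{y,Z}\ b^\top y\quad\text{s.t.}\quad \A^*y+Z=C,\ Z\succeq0.\tag{D}\label{D}
\end{align}
The map $\A$ need not be onto. We write $v=(X,y,Z)$ for a triple and $w=(X,y)$ for its first two components, with matching subscripts and superscripts. The space $\W=\Sn\times\R^m$ has the norm $\|w\|^2=\|X\|_F^2+\|y\|_2^2$, and $\|\A\|$ is the operator norm induced by $\|\cdot\|_F$ and $\|\cdot\|_2$. The \emph{residual} of $v$ is
\[
\Res(v)\coloneqq(C-\A^*y-Z,\ \A X-b)\in\W .
\]
We call $v$ \emph{complementary} if $X,Z\succeq0$ and $\langle X,Z\rangle=0$, and a \emph{KKT point} if in addition $\Res(v)=0$. A KKT point exists exactly when \eqref{P} and \eqref{D} are both solvable with equal optimal values. The closed convex set of pairs $w$ that extend to a KKT point is denoted by $\W^*$.

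For any two triples with $X,Z,X',Z'\succeq0$, the terms containing $\A$ cancel in the following inner product, and we obtain
\begin{equation}\label{eq:mono}
\langle \Res(v)-\Res(v'),w-w'\rangle=-\langle X-X',Z-Z'\rangle\geq-\langle X,Z\rangle-\langle X',Z'\rangle .
\end{equation}

\subsection{A Proximal Method of Multipliers}

The operator
\[
T(X,y)\coloneqq\{\Res(X,y,Z)\colon (X,y,Z)\text{ is complementary}\}
\]
is maximal monotone \cite{Rock}, and its set of zeros is $\W^*$. By Minty's theorem, $T+\rho I$ is onto for every $\rho>0$. Given proximal estimates $(\Xi,\lambda)\in\W$, a PMM step solves $0\in T(w)+\rho\,(w-(\Xi,\lambda))$. If the conic constraint is replaced by a logarithmic barrier with weight $\mu$, this becomes
\begin{equation}\label{eq:sub}
\Res(v)+\rho\,\big(w-(\Xi,\lambda)\big)=0,\qquad XZ=\mu I,\qquad X,Z\succ0 .
\end{equation}
In \cite{PG}, Newton's method is applied to \eqref{eq:sub} with $\rho=\mu$. We keep the two parameters separate.

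\subsection{Symmetrization}

For a non-singular $P$, let $H_P(B)\coloneqq\frac12\big(PBP^{-1}+(PBP^{-1})^\top\big)$ be Zhang's symmetrization \cite{Zhang}. We use the following known inequality \cite{Monteiro,Zhang}: for $X,Z\succ0$ and $\mu\in\R$,
\begin{equation}\label{eq:sym}
\|Z^{1/2}XZ^{1/2}-\mu I\|_F\leq\|H_P(XZ)-\mu I\|_F .
\end{equation}
Indeed, $B=PXZP^{-1}-\mu I$ is similar to the matrix on the left. The square of the left-hand side is therefore $\Tr(B^2)=\|\frac12(B+B^\top)\|_F^2-\|\frac12(B-B^\top)\|_F^2$.

Unless stated otherwise, the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{An Anchored Interior Point-Proximal Method of Multipliers}\label{sec:alg}

The user supplies a tolerance $\varepsilon$, a lower limit $\delta\geq0$ for the regularization, and a positive number
\begin{equation}\label{eq:L}
L\geq\max\{\|\A\|,\ \delta/\sqrt n\}.
\end{equation}
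An \emph{iteration}, indexed by $k$, is one Newton step. Consecutive iterations are grouped into \emph{stages}, indexed by $i$. Stage $i$ has an \emph{anchor} $a_i\in\W$, an anchor weight $\eta_i>0$ and a residual level $r_i>0$. These determine
\begin{equation}\label{eq:param}
K_i\coloneqq\max\Big\{2\sqrt n,\frac{\delta}{\eta_i}\Big\},\qquad
\rho_i\coloneqq K_i\eta_i,\qquad
\bar\mu_i\coloneqq\frac{r_i^2}{512K_i\rho_i},\qquad
d_i\coloneqq\frac{r_i}{\eta_i}.
\end{equation}
Here $\rho_i$ is the regularization, $\bar\mu_i$ is a target for the barrier parameter, and $d_i$ acts as a guess of the distance to $\W^*$. Note that
\begin{equation}\label{eq:facts}
\rho_i\geq\delta,\qquad K_i\geq2,\qquad n\eta_i\bar\mu_i\leq r_i^2/2048 .
\end{equation}
The proximal estimates change at every iteration. At iteration $k$ of stage $i$ they are
\[
(\Xi_k,\lambda_k)\coloneqq\Big(1-\frac1{K_i}\Big)w_k+\frac1{K_i}a_i .
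\]
With this choice and $\rho=\rho_i$, the left-hand side of the first equation in \eqref{eq:sub} at $v_k$ equals $u_i(v_k)$, where
\begin{equation}\label{eq:u}
u_i(v)\coloneqq\Res(v)+\eta_i(w-a_i)
\end{equation}
is the \emph{anchored residual}.

\paragraph{Starting Point.}
Let $\hat v=(\hat X,\hat y,\hat Z)$ be any complementary triple, for instance $(0,0,0)$. We suppose that $\Res(\hat v)\neq0$, since otherwise $\hat v$ solves the problem. Set $a_0=\hat w$, $\eta_0=L$, $r_0=2\|\Res(\hat v)\|$ and $\mu_0=\bar\mu_0$. With $W=L\hat X-\hat Z$, let
\begin{equation}\label{eq:start}
X_0=\frac{(W^2+4L\mu_0I)^{1/2}+W}{2L},\qquad y_0=\hat y,\qquad Z_0=\frac{(W^2+4L\mu_0I)^{1/2}-W}{2}.
\end{equation}
Then $X_0,Z_0\succ0$ and $X_0Z_0=\mu_0I$. This kind of smoothing is used for warm starts in \cite{CGJ}.

\paragraph{Neighbourhood.}
The iterate $v_k$ is kept in $\mathscr N(\mu_k)$, where
\[
\mathscr N(\mu)\coloneqq\big\{(X,y,Z)\colon X,Z\succ0,\ \|Z^{1/2}XZ^{1/2}-\mu I\|_F\leq\mu/4\big\}.
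\]
This set places no restriction on the infeasibility. We treat $\mu_k$ as an independent parameter; every point of $\mathscr N(\mu)$ satisfies $\frac34n\mu\leq\langle X,Z\rangle\leq\frac54n\mu$.

\paragraph{Newton System.}
The barrier parameter is steered towards its target, from either side, by the choice
\begin{equation}\label{eq:sigma}
\sigma_k\coloneqq\begin{cases}
1+\frac1{8\sqrt n},&\text{if }\mu_k<\bar\mu_i/2,\\[2pt]
1-\frac1{8\sqrt n},&\text{if }\mu_k>2\bar\mu_i,\\[2pt]
1,&\text{otherwise.}
\end{cases}
\end{equation}
We linearize \eqref{eq:sub} at $v_k$, with barrier weight $\sigma_k\mu_k$ and $P_k=Z_k^{1/2}$. The direction $\Delta v_k$ satisfies
\begin{align}
\big(\rho_i\Delta X_k-\A^*\Delta y_k-\Delta Z_k,\ \ \A\Delta X_k+\rho_i\Delta y_k\big)&=-u_i(v_k)+e_k,\label{eq:N1}\\
H_{P_k}(\Delta X_kZ_k+X_k\Delta Z_k)&=\sigma_k\mu_kI-H_{P_k}(X_kZ_k)+E_k,\label{eq:N2}
\end{align}
where the errors $e_k\in\W$ and $E_k\in\Sn$ are arbitrary subject to
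\begin{equation}\label{eq:acc}
\|e_k\|\leq\tfrac16\sqrt{\eta_i\mu_k},\qquad\|E_k\|_F\leq\tfrac18\mu_k .
\end{equation}
The coefficient matrix is that of \cite{PG}, with $\rho_i$ in place of $\mu_k$. Unlike in \cite{PG}, the complementarity equation may be solved inexactly, and no auxiliary semi-norm is needed.

The system is always solvable. Dropping indices, let $\Theta$ be the inverse of the self-adjoint positive definite operator $Y\mapsto\frac12(XYZ^{-1}+Z^{-1}YX)$ on $\Sn$. For $E=0$, multiplying \eqref{eq:N2} by $Z^{-1/2}$ on both sides gives
\begin{equation}\label{eq:elim}
\Delta Z=\Theta(\sigma\mu Z^{-1}-X-\Delta X).
\end{equation}
Eliminating $\Delta Z$ and $\Delta X$ leaves the normal equations for $\Delta y$, with matrix $\A(\Theta+\rho I)^{-1}\A^*+\rho I$. Its eigenvalues lie in $[\rho,\rho+\|\A\|^2/\rho]$. For $\delta>0$, its condition number is thus at most $1+\|\A\|^2/\delta^2$ at every iteration.

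To state the step-length rule, we put
\[
v_k(\alpha)\coloneqq v_k+\alpha\Delta v_k,\qquad
\mu_k(\alpha)\coloneqq(1-\alpha+\alpha\sigma_k)\mu_k,\qquad
\chi_k\coloneqq1-\frac{3\langle\Delta X_k,\Delta Z_k\rangle}{\mu_k}.
\]
Stage $i$ ends as soon as
\begin{equation}\label{eq:test}
\|u_i(v_k)\|\leq r_i/16\qquad\text{and}\qquad\bar\mu_i/2\leq\mu_k\leq2\bar\mu_i .
\end{equation}
The complete method is Algorithm \ref{alg}.

\begin{algorithm}[!ht]
\caption{Anchored Interior Point-Proximal Method of Multipliers}\label{alg}
\textbf{Input:} $\A,b,C$, a guess $\hat v$, $\varepsilon\geq0$, $\delta\geq0$, and $L$ as in \eqref{eq:L}.\\
\textbf{Starting point:} $a_0,\eta_0,r_0,\mu_0$ as above, $v_0$ as in \eqref{eq:start}, and $k=0$.
\begin{algorithmic}
\For{$i=0,1,2,\ldots$}
\If{$r_i\leq\varepsilon$}
\State \Return $v_k$.
\EndIf
\State Compute $K_i,\rho_i,\bar\mu_i$ from \eqref{eq:param}.
\While{\eqref{eq:test} does not hold}
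\State Take $\sigma_k$ from \eqref{eq:sigma} and find $\Delta v_k$ satisfying \eqref{eq:N1}--\eqref{eq:acc}.
\State Take any $\alpha_k\in[\frac1{12\chi_k},1]$ with $v_k(\alpha_k)\in\mathscr N(\mu_k(\alpha_k))$, for instance the largest.
\State Set $v_{k+1}=v_k(\alpha_k)$, $\mu_{k+1}=\mu_k(\alpha_k)$, and increase $k$ by one.
\EndWhile
\State Set $a_{i+1}=a_i-\Res(v_k)/\eta_i$.
\If{$\|\Res(v_k)\|\leq r_i/2$}
\State $(\eta_{i+1},r_{i+1})=(\eta_i,\ r_i/2)$. \Comment{successful stage}
\Else
\State $(\eta_{i+1},r_{i+1})=(\eta_i/2,\ \|\Res(v_k)\|)$. \Comment{unsuccessful stage}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

In effect, a stage computes an approximate proximal step from $a_i$ with the small weight $\eta_i$, using only Newton systems with the larger regularization $\rho_i=K_i\eta_i$. The anchor is then moved by the extragradient rule of \cite{SolodovSvaiter}. If the residual level could not be halved, the proximal step was too cautious, and $\eta_i$ is reduced.

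\section{Convergence Analysis}\label{sec:conv}

We now bound the number of iterations of Algorithm \ref{alg} and prove that its iterates converge. The bound \eqref{eq:intro} uses only the first of the following assumptions. The second serves to state sharper bounds.

\begin{assumption}\label{as:1}
The pair \eqref{P}--\eqref{D} has a KKT point.
\end{assumption}

Under Assumption \ref{as:1}, let $w^\dagger$ be the point of $\W^*$ nearest to $\hat w$, and define
\begin{equation}\label{eq:D}
D\coloneqq\|\hat w-w^\dagger\|+\|\Res(\hat v)\|/L .
\end{equation}

\begin{assumption}\label{as:2}
The numbers $\kappa>0$ and $\theta\in[0,1]$ are such that $\dist(p,\W^*)\leq\kappa\|t\|^\theta$ whenever $t\in T(p)$ and $\|p-w^\dagger\|\leq2D$ (with the convention $0^0=1$).
\end{assumption}

\begin{remark}\label{rem:eb}
Assumption \ref{as:1} implies Assumption \ref{as:2} with $\theta=0$ and $\kappa=2D$. It also implies it with some $\theta>0$. To see this, let $\Pi$ be the projection onto $\{(X,y)\colon X\succeq0\}$ and let $f(w)=\|w-\Pi(w-\Res(X,y,0))\|$. This function is continuous and semi-algebraic, vanishes exactly on $\W^*$, and satisfies $f(p)\leq\|t\|$ for $t\in T(p)$. The \L{}ojasiewicz inequality \cite[Section 2.6]{BCR} bounds $\dist(\cdot,\W^*)$ on any closed ball by a multiple of a positive power of $f$. One can take $\theta=1$ if the solution is primal and dual nondegenerate, because the KKT point is then strongly regular \cite{ChanSun}.
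\end{remark}

The analysis proceeds as follows. Lemmas \ref{lem:dir}--\ref{lem:res} concern a single iteration, and show that the quantity $\chi_k$ governs both the step-length and the decrease of the anchored residual. Lemmas \ref{lem:stage} and \ref{lem:inv} deduce that stage $i$ has $O(K_i)$ iterations. These five lemmas hold for every SDP problem. Lemmas \ref{lem:anchor} and \ref{lem:fail} use the assumptions to keep $\eta_i$ from becoming too small, and Lemma \ref{lem:count} sums over the stages. Theorems \ref{thm:main} and \ref{thm:conv} then follow.

In the next three lemmas we fix an iteration with $v_k\in\mathscr N(\mu_k)$ and omit the indices $k$ and $i$.

\begin{lemma}\label{lem:dir}
We have $\chi\geq3/4$ and $\|H_P(\Delta X\Delta Z)\|_F\leq\chi\mu$.
\end{lemma}
\begin{proof}
Define
\[
V=\mu^{-1}Z^{1/2}XZ^{1/2},\qquad D_x=\mu^{-1}Z^{1/2}\Delta XZ^{1/2},\qquad D_z=Z^{-1/2}\Delta ZZ^{-1/2},
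\]
and let $z=\|D_z\|_F$. Equation \eqref{eq:N2} reads
\[
D_x+\tfrac12(VD_z+D_zV)=G,\qquad G\coloneqq(\sigma-1)I+(I-V)+E/\mu .
\]
Here $\|G\|_F\leq\frac18+\frac14+\frac18=\frac12$ and $\frac34I\preceq V\preceq\frac54I$. Hence $\|D_x\|_F\leq\frac12+\frac54z$, and
\[
-\frac{\langle\Delta X,\Delta Z\rangle}{\mu}=-\langle D_x,D_z\rangle=\Tr(VD_z^2)-\langle G,D_z\rangle\geq\tfrac34z^2-\tfrac12z\geq-\tfrac1{12}.
\]
This gives $\chi\geq\frac34$, and also
\[
\chi\geq1+\tfrac94z^2-\tfrac32z=(z-1)^2+z\big(\tfrac12+\tfrac54z\big)\geq\|D_x\|_F\|D_z\|_F .
\]
The second claim follows because $P\Delta X\Delta ZP^{-1}=\mu D_xD_z$.
\end{proof}

The next lemma shows that an admissible step-length always exists.

\begin{lemma}\label{lem:step}
For all $\alpha\in[0,\frac1{12\chi}]$ we have $v(\alpha)\in\mathscr N(\mu(\alpha))$.
\end{lemma}
\begin{proof}
Such an $\alpha$ is at most $1/9$. By \eqref{eq:N2},
\[
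H_P(X(\alpha)Z(\alpha))-\mu(\alpha)I=(1-\alpha)\big(H_P(XZ)-\mu I\big)+\alpha E+\alpha^2H_P(\Delta X\Delta Z).
\]
Recall that $H_P(XZ)=Z^{1/2}XZ^{1/2}$. Using Lemma \ref{lem:dir} and $\frac18+\frac1{12}\leq\frac7{32}\leq\frac\sigma4$, we get
\[
\|H_P(X(\alpha)Z(\alpha))-\mu(\alpha)I\|_F\leq(1-\alpha)\frac\mu4+\alpha\Big(\frac18+\frac1{12}\Big)\mu\leq\frac{\mu(\alpha)}4 .
\]
In particular $H_P(X(\alpha)Z(\alpha))\succ0$, so $X(\alpha)Z(\alpha)$ is non-singular on the whole interval. By continuity, $X(\alpha)$ and $Z(\alpha)$ remain positive definite. It remains to apply \eqref{eq:sym}.
\end{proof}

The following estimate is the core of the analysis. Its last term does not depend on the step-length.

\begin{lemma}\label{lem:res}
Let $\alpha\in[\frac1{12\chi},1]$, and write $u=u(v)$ and $u^+=u(v(\alpha))$. Then
\[
\|u^+\|^2\leq\|u\|^2-\frac{\alpha}{2K}\big(\|u\|^2-K\rho\mu\big)-\frac{\rho\mu}{36}.
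\]
\end{lemma}
\begin{proof}
Put $h=\rho\Delta w$ and $q=-\langle\Delta X,\Delta Z\rangle/\mu$, so that $\chi=1+3q$ and $q\geq-\frac1{12}$. Taking the inner product of \eqref{eq:N1} with $h$ gives
\[
\|h\|^2+\rho\mu q=\langle e-u,h\rangle\leq\tfrac12\|u-e\|^2+\tfrac12\|h\|^2 .
\]
By Young's inequality it follows that
\begin{equation}\label{eq:h}
\|h\|^2\leq\Big(1+\frac1{2K}\Big)\|u\|^2+(1+2K)\|e\|^2-2\rho\mu q .
\end{equation}
Let $\tilde u=u(v+\Delta v)$. From \eqref{eq:u} and \eqref{eq:N1},
\[
\tilde u=e-(\rho-\eta)\Delta w=\frac1K(Ke)+\Big(1-\frac1K\Big)(-h).
\]
Convexity of the squared norm and \eqref{eq:h} yield
\[
\|\tilde u\|^2\leq K\|e\|^2+\Big(1-\frac1K\Big)\|h\|^2
\leq\Big(1-\frac1{2K}\Big)\|u\|^2+3K\|e\|^2-2\Big(1-\frac1K\Big)\rho\mu q .
\]
By \eqref{eq:acc}, $3K\|e\|^2\leq\rho\mu/12$. Since $K\geq2$, we also have $-2(1-\frac1K)q=-q-(1-\frac2K)q\leq-q+\frac1{12}$. As $\frac16-q=\frac12-\frac\chi3$, we arrive at
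\[
\|\tilde u\|^2\leq\|u\|^2-\frac1{2K}\big(\|u\|^2-K\rho\mu\big)-\frac{\chi\rho\mu}3 .
\]
The map $u(\cdot)$ is affine, so $\|u^+\|^2\leq(1-\alpha)\|u\|^2+\alpha\|\tilde u\|^2$. The claim follows from $\alpha\chi\geq\frac1{12}$.
\end{proof}

We turn to whole stages. Let $v^\circ$ and $\mu^\circ$ denote the iterate and the barrier parameter at the start of stage $i$. We say that the stage is \emph{well started} if $v^\circ\in\mathscr N(\mu^\circ)$ and
\begin{equation}\label{eq:inv}
\|\Res(v^\circ)\|\leq r_i,\qquad
\eta_i\|w^\circ-a_i\|\leq\frac{r_i}8,\qquad
\eta_i\langle X^\circ,Z^\circ\rangle\leq\frac{r_i^2}{64},\qquad
\frac{\bar\mu_i}{16}\leq\mu^\circ\leq16\bar\mu_i .
\end{equation}

\begin{lemma}\label{lem:stage}
A well started stage $i$ ends after at most $4\cdot10^5K_i$ iterations. Its final iterate $v$ satisfies
\begin{equation}\label{eq:end}
\|u_i(v)\|\leq r_i/16,\qquad\eta_i\langle X,Z\rangle\leq r_i^2/256 .
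\end{equation}
\end{lemma}
\begin{proof}
We omit the index $i$. By \eqref{eq:sigma}, $\mu_k$ moves only towards $\bar\mu$ and never crosses it. Hence it stays in $[\bar\mu/16,16\bar\mu]$. Consider the potential
\[
\Psi_k\coloneqq\|u(v_k)\|^2+4\sqrt n\,\rho\,|\mu_k-\bar\mu| .
\]
We claim that every iteration of the stage decreases $\Psi_k$ by at least $\rho\mu_k/36$.

\textbf{Case 1: $\sigma_k\neq1$.} The second term of $\Psi_k$ decreases by $\alpha_k\rho\mu_k/2$. By Lemma \ref{lem:res}, the change in the first term is at most $\alpha_k\rho\mu_k/2-\rho\mu_k/36$.

\textbf{Case 2: $\sigma_k=1$.} The second term does not change. Since \eqref{eq:test} fails, we have $\|u(v_k)\|^2>r^2/256=2K\rho\bar\mu\geq K\rho\mu_k$, and Lemma \ref{lem:res} gives the claim.

Each decrease is therefore at least $\rho\bar\mu/576$. By \eqref{eq:inv}, $\|u(v^\circ)\|\leq9r/8$. Since $4\sqrt n\leq2K$, the initial value of the potential is at most
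\begin{equation}\label{eq:psi0}
\tfrac{81}{64}r^2+30K\rho\bar\mu=678K\rho\bar\mu .
\end{equation}
The potential is non-negative, so there are at most $678\cdot576K\leq4\cdot10^5K$ iterations. Finally, \eqref{eq:test} and \eqref{eq:facts} give $\eta\langle X,Z\rangle\leq\frac52n\eta\bar\mu\leq r^2/256$.
\end{proof}

\begin{lemma}\label{lem:inv}
Every stage is well started, and $r_i/2\leq r_{i+1}\leq2r_i$ for every completed stage $i$.
\end{lemma}
\begin{proof}
We use induction on $i$. Since $\hat X\hat Z=0$, we have $(W^2)^{1/2}=L\hat X+\hat Z$, and \eqref{eq:start} gives
\[
L(X_0-\hat X)=Z_0-\hat Z=\tfrac12\big((W^2+4L\mu_0I)^{1/2}-(W^2)^{1/2}\big).
\]
The eigenvalues of this matrix lie in $[0,\sqrt{L\mu_0}]$. By \eqref{eq:facts}, its Frobenius norm is at most $\sqrt{nL\mu_0}\leq r_0/32$. Thus $\eta_0\|w_0-a_0\|\leq r_0/32$ and, as $\|\A\|\leq L$, $\|\Res(v_0)\|\leq r_0/2+r_0/16$. Also $\eta_0\langle X_0,Z_0\rangle=nL\mu_0\leq r_0^2/64$. Hence stage $0$ is well started.

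Suppose that stage $i$ is well started. Let $v$ be its final iterate and put $s=\|\Res(v)\|/r_i$. We can write
\[
\eta_i(w-w^\circ)=g-\Res(v),\qquad g\coloneqq u_i(v)-\eta_i(w^\circ-a_i),\qquad\|g\|\leq\tfrac3{16}r_i .
\]
By \eqref{eq:mono}, \eqref{eq:inv} and \eqref{eq:end},
\[
\langle\Res(v)-\Res(v^\circ),\Res(v)-g\rangle\leq\big(\tfrac1{256}+\tfrac1{64}\big)r_i^2 .
\]
It follows that $s^2-\frac{19}{16}s-\frac3{16}\leq\frac5{256}$, and so $s\leq2$. As $r_{i+1}=\max\{\frac12,s\}r_i$, the bounds on $r_{i+1}$ hold, and $\|\Res(v)\|\leq r_{i+1}$.

Next, $w-a_{i+1}=u_i(v)/\eta_i$. Because $\eta_{i+1}\leq\eta_i$ and $r_{i+1}\geq r_i/2$, the second and third conditions of \eqref{eq:inv} for stage $i+1$ follow from \eqref{eq:end}. Lastly, $K_i\rho_i=\max\{4n\eta_i,\delta^2/\eta_i\}$ changes by a factor in $[\frac12,2]$ between stages. Hence $\bar\mu_{i+1}/\bar\mu_i\in[\frac18,8]$, and the fourth condition follows from \eqref{eq:test}.
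\end{proof}

We now show that the anchors and the numbers $d_i$ remain bounded. The first step of the proof is the basic estimate of \cite{SolodovSvaiter}. The term $d_i^2/8$ is added to absorb the errors of the successful stages.

\begin{lemma}\label{lem:anchor}
Given Assumption \ref{as:1}, let $w^*\in\W^*$ and $\Phi_i\coloneqq\|a_i-w^*\|^2+d_i^2/8$. Then
\begin{equation}\label{eq:fejer}
\Phi_{i+1}\leq\Phi_i-d_i^2/16 .
\end{equation}
In particular, $\|a_i-w^\dagger\|\leq D$ and $d_i\leq3D$ for all $i$. If stage $i$ is unsuccessful, then $\dist(a_i,\W^*)\geq\frac5{12}d_i$.
\end{lemma}
\begin{proof}
Let $v$ be the final iterate of stage $i$, and write $\Res=\Res(v)$, $u=u_i(v)$ and $s=\|\Res\|/r_i$. By \eqref{eq:mono}, $\langle\Res,w-w^*\rangle\geq-\langle X,Z\rangle$. Since $a_i=w-(u-\Res)/\eta_i$, we obtain from \eqref{eq:end} that
\begin{equation}\label{eq:hpe}
\begin{split}
\|a_{i+1}-w^*\|^2-\|a_i-w^*\|^2
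&=\frac{\|\Res\|^2}{\eta_i^2}-\frac2{\eta_i}\langle\Res,a_i-w^*\rangle\\
&\leq\frac{-\|\Res\|^2+2\langle\Res,u\rangle+2\eta_i\langle X,Z\rangle}{\eta_i^2}
\leq\Big(-s^2+\frac s8+\frac1{128}\Big)d_i^2 .
\end{split}
\end{equation}

\textbf{Case 1: the stage is successful.} The last bracket is at most $\frac3{256}$, and $d_{i+1}=d_i/2$. Hence $\Phi_{i+1}-\Phi_i\leq(\frac3{256}-\frac3{32})d_i^2\leq-d_i^2/16$.

\textbf{Case 2: the stage is unsuccessful.} Now $s>\frac12$, so the bracket is at most $-\frac{23}{32}s^2$, and $d_{i+1}=2sd_i$. Hence $\Phi_{i+1}-\Phi_i\leq(-\frac{23}{32}s^2+\frac12s^2-\frac18)d_i^2\leq-d_i^2/8$. Moreover, \eqref{eq:hpe} shows that $\|a_i-w^*\|^2\geq\frac{23}{128}d_i^2\geq(\frac5{12}d_i)^2$ for every $w^*\in\W^*$.

For $w^*=w^\dagger$ we have $\Phi_0=\|\hat w-w^\dagger\|^2+\|\Res(\hat v)\|^2/(2L^2)\leq D^2$, which gives the remaining bounds.
\end{proof}

\begin{lemma}\label{lem:fail}
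Given Assumptions \ref{as:1} and \ref{as:2}, every unsuccessful stage $i$ has $d_i\leq7\kappa r_i^\theta$.
\end{lemma}
\begin{proof}
We first pass from $v^\circ$ to a nearby point of the graph of $T$, by the usual argument of Br\o{}ndsted--Rockafellar type. Since $T+\eta_iI$ is onto, there exist $p$ and $t\in T(p)$ with
\[
t+\eta_ip=\Res(v^\circ)+\eta_iw^\circ .
\]
Apply \eqref{eq:mono} to $v^\circ$ and to the complementary triple that defines $t$. This gives $\eta_i\|w^\circ-p\|^2\leq\langle X^\circ,Z^\circ\rangle$. By \eqref{eq:inv}, $\|t-\Res(v^\circ)\|=\eta_i\|w^\circ-p\|\leq r_i/8$, and therefore
\[
\|t\|\leq\tfrac98r_i,\qquad\|p-a_i\|\leq\tfrac14d_i .
\]
By Lemma \ref{lem:anchor}, $\|p-w^\dagger\|\leq D+\frac34D$, so Assumption \ref{as:2} applies to $(p,t)$. Using Lemma \ref{lem:anchor} once more,
\[
\tfrac5{12}d_i\leq\dist(a_i,\W^*)\leq\tfrac14d_i+\tfrac98\kappa r_i^\theta .
\]
Thus $d_i\leq\frac{27}4\kappa r_i^\theta$.
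\end{proof}

The next lemma counts the iterations. It is stated without the assumptions, so that it can be used again in Section \ref{sec:duality}.

\begin{lemma}\label{lem:count}
Let $\varepsilon,\bar D>0$, and let $\varphi$ be a positive non-increasing function on $(0,\infty)$. Suppose that each of the stages $i=0,\ldots,\bar\imath$ satisfies $r_i>\varepsilon$ and $d_i\leq3\bar D$, and that each unsuccessful one satisfies $1/\eta_i\leq\varphi(r_i)$. Then $\bar\imath\leq3\log_2(3L\bar D/\varepsilon)$, and the total number of iterations in these stages is
\[
O\Big(\sqrt n\,\log\Big(2+\frac{L\bar D}\varepsilon\Big)+\delta\sum_{l=0}^\infty\varphi(2^l\varepsilon)\Big).
\]
\end{lemma}
\begin{proof}
Put $\Gamma=3L\bar D/\varepsilon$, and let $f$ be the number of unsuccessful stages before stage $\bar\imath$. Then $2^f=L/\eta_{\bar\imath}=Ld_{\bar\imath}/r_{\bar\imath}\leq\Gamma$. Also $r_0=Ld_0\leq\Gamma\varepsilon$. By Lemma \ref{lem:inv},
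\[
\varepsilon<r_{\bar\imath}\leq2^f2^{-(\bar\imath-f)}r_0\leq2^{-\bar\imath}\,\Gamma^3\varepsilon ,
\]
which is the bound on $\bar\imath$.

By Lemma \ref{lem:stage}, it remains to bound $\sum_{i\leq\bar\imath}K_i$. Let $\mathcal I$ be the set of stages $i\leq\bar\imath$ that are preceded by at least one unsuccessful stage. For $i\notin\mathcal I$ we have $\eta_i=L$, and so $K_i=2\sqrt n$ by \eqref{eq:L}. Hence
\[
\sum_{i\leq\bar\imath}K_i\leq2\sqrt n\,(\bar\imath+1)+\delta\sum_{i\in\mathcal I}\frac1{\eta_i}.
\]
For $i\in\mathcal I$, let $j$ be the last unsuccessful stage before $i$, and call $l=i-j\geq1$ the \emph{age} of $i$. Then $\varepsilon<r_i\leq2^{2-l}r_j$ and $r_j>\varepsilon$, so that
\[
\frac1{\eta_i}=\frac2{\eta_j}\leq2\varphi(r_j)\leq2\varphi\big(\max\{1,2^{l-2}\}\varepsilon\big).
\]
Different stages of the same age follow different unsuccessful stages, so their values of $L/\eta_i$ are distinct powers of two. The sum of $1/\eta_i$ over the stages of a given age is thus at most twice its largest term. Summing over the ages gives $\sum_{i\in\mathcal I}1/\eta_i\leq8\sum_{l\geq0}\varphi(2^l\varepsilon)$.
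\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:1} hold, let $\varepsilon>0$ and $\delta\geq0$, and let $L$ and $D$ be as in \eqref{eq:L} and \eqref{eq:D}. Algorithm \ref{alg} uses only Newton systems with regularization at least $\delta$, and returns $(X,y,Z)$ with $X,Z\succ0$ and
\[
\|(C-\A^*y-Z,\ \A X-b)\|\leq\varepsilon,\qquad\langle X,Z\rangle\leq\varepsilon D/20 .
\]
The number of iterations is
\[
O\Big(\sqrt n\,\log\Big(2+\frac{LD}\varepsilon\Big)+\delta\,\Sigma\Big),
\]
where one may take
\begin{enumerate}
\item[\textnormal{(i)}] $\Sigma=D/\varepsilon$, with no further assumption;
\item[\textnormal{(ii)}] $\Sigma=\kappa\,\varepsilon^{\theta-1}/(1-\theta)$, if Assumption \ref{as:2} holds with $\theta<1$;
\item[\textnormal{(iii)}] $\Sigma=\kappa\log\big(2+D/(\kappa\varepsilon)\big)$, if Assumption \ref{as:2} holds with $\theta=1$.
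\end{enumerate}
\end{theorem}
\begin{proof}
By Remark \ref{rem:eb}, (i) is a special case of (ii), so we may use Assumption \ref{as:2}. By Lemmas \ref{lem:anchor} and \ref{lem:fail}, all stages executed by the algorithm satisfy the hypotheses of Lemma \ref{lem:count} with $\bar D=D$ and
\[
\varphi(r)=7\min\{D/r,\ \kappa r^{\theta-1}\}.
\]
In particular the algorithm stops. If $\theta<1$, the inequality $1-2^{\theta-1}\geq(1-\theta)/2$ gives
\[
\sum_{l\geq0}\varphi(2^l\varepsilon)\leq\frac{7\kappa\varepsilon^{\theta-1}}{1-2^{\theta-1}}\leq\frac{14\kappa\varepsilon^{\theta-1}}{1-\theta}.
\]
If $\theta=1$, there are $O(\log(2+D/(\kappa\varepsilon)))$ indices $l$ with $D/(2^l\varepsilon)>\kappa$. Each contributes $7\kappa$ to the sum, and the others together contribute at most $14\kappa$. This proves the iteration bounds.

The returned triple satisfies \eqref{eq:inv} with $r_i\leq\varepsilon$. Hence $\|\Res(v)\|\leq\varepsilon$ and $\langle X,Z\rangle\leq r_id_i/64\leq3\varepsilon D/64$. The claim on the regularization is in \eqref{eq:facts}.
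\end{proof}

The complexity theorem of \cite{PG} bounds by $O(n^4\log(1/\varepsilon))$ the number of iterations needed to reach $\langle X,Z\rangle/n\leq\varepsilon$. At that point the regularization is at most $\varepsilon$, and the neighbourhood used there permits an infeasibility of order $\varepsilon\sqrt n$. In the same normalization, and with only part of the same hypotheses, we obtain the following.

\begin{corollary}\label{cor:PG}
Suppose that $\|\A\|\leq c$ and that some KKT point has Euclidean norm at most $c\sqrt n$, where $c\geq1$. Let $\varepsilon\in(0,\frac12]$ and $0\leq\delta\leq\varepsilon\sqrt n$. With $\hat v=0$, $L=c$ and tolerance $\varepsilon\sqrt n/c$, Algorithm \ref{alg} returns a triple with $\langle X,Z\rangle/n\leq\varepsilon$ and $\|\Res(v)\|\leq\varepsilon\sqrt n$ after $O(\sqrt n\log(1/\varepsilon))$ iterations. The hidden constant depends only on $c$.
\end{corollary}
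\begin{proof}
From $b=\A X^*$ and $C=\A^*y^*+Z^*$ we get $\|\Res(0)\|\leq3c^2\sqrt n$. Hence $D\leq4c\sqrt n$, and Theorem \ref{thm:main}(i) applies.
\end{proof}

\begin{remark}
The smaller iteration count does not come from solving the Newton systems more accurately. We have $\mu_k/\eta_i\leq16\bar\mu_i/\eta_i\leq d_i^2/(128n)$ and $d_i\leq3D$. The tolerance for $e_k$ in \eqref{eq:acc} is therefore at least $\mu_k\sqrt n/(2D)$. In the setting of Corollary \ref{cor:PG} this is at least a constant multiple of $\mu_k$, which is the order of the tolerance in \cite{PG}.
\end{remark}

Finally, we show that the whole sequence of iterates converges, even when $\W^*$ is unbounded.

\begin{theorem}\label{thm:conv}
Given Assumption \ref{as:1}, the iterates $v_k$ of Algorithm \ref{alg} with $\varepsilon=0$ converge to a KKT point of \eqref{P}--\eqref{D}.
\end{theorem}
\begin{proof}
By \eqref{eq:fejer}, $d_i\to0$, and so $r_i\leq Ld_i\to0$. Let $v_k$ be any iterate of stage $i$, including $v^\circ$. The potential $\Psi$ does not increase during the stage, so \eqref{eq:psi0} gives $\|u_i(v_k)\|\leq2r_i$. Also $\eta_i\langle X_k,Z_k\rangle\leq20n\eta_i\bar\mu_i\leq r_i^2/64$. From \eqref{eq:mono},
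\[
\eta_i\|w_k-w^\circ\|^2\leq\langle u_i(v_k)-u_i(v^\circ),w_k-w^\circ\rangle+\frac{r_i^2}{32\eta_i}\leq4r_i\|w_k-w^\circ\|+\frac{r_i^2}{32\eta_i},
\]
whence $\|w_k-w^\circ\|\leq5d_i$. Consequently,
\begin{equation}\label{eq:within}
\|w_k-a_i\|\leq6d_i,\qquad\|\Res(v_k)\|\leq8r_i,\qquad\langle X_k,Z_k\rangle\leq r_id_i/64 .
\end{equation}
The bounded sequence $\{a_i\}$ has a limit point $w^*=(X^*,y^*)$. By \eqref{eq:within}, $(X^*,y^*,C-\A^*y^*)$ is a KKT point. For this $w^*$, the sequence $\Phi_i$ is non-increasing and has a subsequence tending to zero. Thus $a_i\to w^*$, and \eqref{eq:within} gives the convergence of $v_k$.
\end{proof}

\section{A Lower Bound for Regularized Newton Methods}\label{sec:lower}

In this section we show that the term $\delta\Sigma$ in Theorem \ref{thm:main} cannot be reduced by other rules for the step-lengths, the parameters or the proximal estimates. Lower bounds of this type are known for methods that access a general monotone operator through its resolvent \cite{Diakonikolas,ParkRyu}. They do not directly cover IPMs, whose Newton matrices contain a barrier term that depends on the iterate. We control that term by a symmetry argument.

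Fix $\delta>0$. A \emph{$\delta$-regularized Newton method} maintains subspaces $\mathcal U\subseteq\Sn$ and $\mathcal Y\subseteq\R^m$, initially $\operatorname{span}\{I,C\}$ and $\operatorname{span}\{b\}$, and takes its output from them. It enlarges them by \emph{operations} of two kinds.
\begin{enumerate}
\item[\textbf{O1.}] Choose $X\in\mathcal U$ and $y\in\mathcal Y$. Adjoin $\A^*y$ to $\mathcal U$ and $\A X$ to $\mathcal Y$.
\item[\textbf{O2.}] Choose positive definite $X,Z\in\mathcal U$, as well as $B\in\mathcal U$, $g\in\mathcal Y$, $\tau\in\R$ and $\rho\geq\delta$. With $P=Z^{1/2}$, solve
\begin{gather*}
\rho\Delta X-\A^*\Delta y-\Delta Z=B,\qquad\A\Delta X+\rho\Delta y=g,\\
H_P(\Delta XZ+X\Delta Z)=\tau I-H_P(XZ).
\end{gather*}
Adjoin $\Delta X$ and $\Delta Z$ to $\mathcal U$, and $\Delta y$ to $\mathcal Y$.
\end{enumerate}
The choices may depend on the data in any way. With exact directions and a guess $(\beta I,0,0)$, Algorithm \ref{alg} is such a method, with two operations per iteration. The same holds for the algorithm of \cite{PG} with exact directions and $y_0=0$, for as long as its regularization is at least $\delta$.

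\begin{theorem}\label{thm:lower}
Let $\delta,\Lambda>0$, $\kappa\geq4/\delta$, and let $k\geq0$ be an integer. There is a pair \eqref{P}--\eqref{D} of order $n=2k+3$ with the following properties.
\begin{enumerate}
\item[\textnormal{(a)}] Both problems are strictly feasible and $\A$ is onto. For the guess $\hat v=(6\Lambda I,0,0)$ and any $L$ satisfying \eqref{eq:L}, we have $\Lambda\leq D\leq2\Lambda$, and Assumption \ref{as:2} holds with constant $\kappa$ and $\theta=1$.
\item[\textnormal{(b)}] After $k$ operations of any $\delta$-regularized Newton method, every $X\in\mathcal U$ satisfies
\[
\|\A X-b\|_2\geq\frac\Lambda{2\kappa}\exp\Big(-\frac{4(k+1)}{\delta\kappa}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $N=2(k+1)$ and $\omega=1-2/(\delta\kappa)\in[\frac12,1)$. Let $G\in\R^{N\times N}$ have ones on the diagonal, $-\omega$ on the subdiagonal, and zeros elsewhere. Its singular values lie in $[1-\omega,1+\omega]$. Hence the tridiagonal matrix $M=G^\top G/4$ has its eigenvalues in $[(\delta\kappa)^{-2},1)$, and
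\[
S\coloneqq\delta\big(M(I-M)^{-1}\big)^{1/2}\succeq\kappa^{-1}I .
\]
Let $x^*\in\R^N$ be the positive multiple of $(1,\omega,\ldots,\omega^{N-1})$ with norm $\Lambda$. Only the first entry of $Gx^*$ is non-zero, and the same is then true of $Mx^*$. Define the isometry $\mathcal E\colon\R^N\to\Sn$ and the constraint operator by
\[
\mathcal Ex=\frac1{\sqrt2}\begin{bmatrix}0&x^\top\\x&0\end{bmatrix},\qquad
\A X=\Big(\frac{\Tr X}{\kappa\sqrt n},\ S\mathcal E^*X\Big)\in\R\times\R^N .
\]
Set $X^*=6\Lambda I+\mathcal Ex^*$, $b=\A X^*$ and $C=0$. For $y\in\R\times\R^N$ we write $y'$ for its last $N$ entries.

\textbf{Proof of (a).} We have $\A\A^*=\operatorname{diag}(\kappa^{-2},S^2)\succeq\kappa^{-2}I$, so $\A$ is onto. The points $X^*$ and $y=(-1,0)$ are strictly feasible, and $(X^*,0,0)$ is a KKT point. Every feasible $X$ has $\mathcal E^*X=x^*$, and so lies at distance at least $\Lambda$ from $6\Lambda I$. Thus $w^\dagger=(X^*,0)$. As $\|\Res(\hat v)\|\leq\|\A\|\Lambda$, we get $\Lambda\leq D\leq2\Lambda$.

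Let $p=(X,y)$ satisfy $\|p-w^\dagger\|\leq4\Lambda$. Then $X\succ0$, so the only element of $T(p)$ is $t=(-\A^*y,\A X-b)$. The projection $\bar X$ of $X$ onto the affine set $\A^{-1}(b)$ is also within $4\Lambda$ of $X^*$. It is therefore positive definite, and $(\bar X,0)\in\W^*$. Hence $\dist(p,\W^*)^2\leq\|X-\bar X\|_F^2+\|y\|_2^2\leq\kappa^2\|t\|^2$.

\textbf{Proof of (b).} For a subspace $\mathcal V\subseteq\R^N$, let $\mathcal G(\mathcal V)$ be the group of orthogonal matrices $U$ of order $N$ that fix $\mathcal V$ pointwise. It acts on $\Sn$ through conjugation by $\operatorname{diag}(1,U)$, and this action sends $\mathcal Ex$ to $\mathcal EUx$. Let $\mathcal J(\mathcal V)\subseteq\Sn$ be the subspace of matrices fixed by the action. It grows with $\mathcal V$, contains $I$ and $\mathcal E\mathcal V$, and satisfies $\mathcal E^*\mathcal J(\mathcal V)\subseteq\mathcal V$.

We claim that after $j\leq k$ operations there are $c_1,\ldots,c_j\in[0,1]$ such that
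\begin{equation}\label{eq:claim}
\mathcal Y\subseteq\R\times S\mathcal K_j,\qquad\mathcal U\subseteq\mathcal J(S^2\mathcal K_j),
\end{equation}
where
\[
Q_j=\prod_{l=1}^j(I-c_lM),\qquad\mathcal K_j=\{Q_j^{-1}\phi(M)x^*\colon\phi\text{ is a polynomial of degree at most }j\}.
\]
This is clear for $j=0$. Assume it for some $j<k$, and put $\mathcal V=S^2\mathcal K_j$. Note that $\mathcal K_j\subseteq\mathcal K_{j+1}$ for every choice of $c_{j+1}$.

\textbf{Case 1: the next operation is O1.} Take $c_{j+1}=1$, so that $\mathcal V\subseteq\mathcal K_{j+1}$. Then $\A X\in\R\times S\mathcal V\subseteq\R\times S\mathcal K_{j+1}$. The matrix $\A^*y$ is the sum of $\mathcal ESy'$ and a multiple of $I$, and so lies in $\mathcal J(\mathcal V)$.

\textbf{Case 2: the next operation is O2.} With $\Theta$ as in \eqref{eq:elim} and $\mathcal B=(\Theta+\rho I)^{-1}$, we have
\begin{equation}\label{eq:O2}
\Delta X=\mathcal B\big(\A^*\Delta y+B+\Theta(\tau Z^{-1}-X)\big),\qquad\Delta Z=\Theta(\tau Z^{-1}-X-\Delta X).
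\end{equation}
The matrices $X$, $Z$ and $Z^{-1}$ are fixed by $\mathcal G(\mathcal V)$, so $\Theta$ and $\mathcal B$ commute with its action. This has two consequences. First, $\Theta$ and $\mathcal B$ preserve $\mathcal J(\mathcal V')$ for every $\mathcal V'\supseteq\mathcal V$. Second, the symmetric matrix $\mathcal E^*\mathcal B\mathcal E$ commutes with every $U\in\mathcal G(\mathcal V)$. It therefore maps $\mathcal V$ into itself and acts on $\mathcal V^\perp$ as a scalar $\zeta$. Since $0\preceq\mathcal B\preceq\rho^{-1}I$, we have $0\leq\zeta\leq1/\rho$.

It now follows from \eqref{eq:O2} that $\mathcal E^*\Delta X\in\zeta S\Delta y'+\mathcal V$. The last $N$ rows of $\A\Delta X+\rho\Delta y=g$ give
\[
(\zeta S^2+\rho I)\Delta y'\in S(\mathcal K_j+S^2\mathcal K_j).
\]
Take $c_{j+1}=1-\zeta\delta^2/\rho$, which lies in $[0,1]$ because $\rho\geq\delta$. Then $\zeta S^2+\rho I=\rho(I-c_{j+1}M)(I-M)^{-1}$, and so
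\[
\Delta y'\in S(I-c_{j+1}M)^{-1}\big((I-M)\mathcal K_j+M\mathcal K_j\big)\subseteq S\mathcal K_{j+1}.
\]
Thus $\A^*\Delta y\in\mathcal J(S^2\mathcal K_{j+1})$, and by \eqref{eq:O2} the same holds for $\Delta X$ and $\Delta Z$. This proves \eqref{eq:claim}.

After $k$ operations, any $X\in\mathcal U$ has $x\coloneqq\mathcal E^*X\in S^2\mathcal K_k$. Therefore
\[
(I-M)Q_k(x^*-x)=\pi(M)x^*
\]
for a polynomial $\pi$ of degree at most $k+1$ with $\pi(0)=1$. The matrix $(I-M)Q_k$ has norm at most one. Since $M$ is tridiagonal and $Mx^*$ is supported on the first entry, $\pi(M)x^*$ agrees with $x^*$ in the last $k+1$ entries. Hence
\[
\|x^*-x\|_2^2\geq\|\pi(M)x^*\|_2^2\geq\Lambda^2\frac{\omega^{2(k+1)}}{1+\omega^{2(k+1)}}\geq\frac{\Lambda^2}2\omega^{2(k+1)} .
\]
We conclude by using $\|\A X-b\|_2\geq\|S(x-x^*)\|_2\geq\|x-x^*\|_2/\kappa$ and $\omega\geq\exp(-4/(\delta\kappa))$.
\end{proof}

Theorem \ref{thm:lower} matches each case of Theorem \ref{thm:main}. A method that reaches an infeasibility of $\varepsilon$ within $k$ operations, on all problems satisfying (a), must have
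\[
k+1\geq\frac{\delta\kappa}4\ln\frac\Lambda{2\kappa\varepsilon}.
\]
For $\varepsilon\leq\Lambda/(6\kappa)$ this is the order of $\delta\Sigma$ in case (iii). Next, suppose that $\delta\Lambda\geq24\varepsilon$ and choose $\kappa=\Lambda/(6\varepsilon)$. Then $k+1\geq\delta\Lambda/(24\varepsilon)$, which matches case (i). For this $\kappa$ and any $\theta\in(0,1)$, the inequality $\dist(p,\W^*)\leq\min\{4\Lambda,\kappa\|t\|\}$ shows that Assumption \ref{as:2} also holds with exponent $\theta$ and constant $\kappa_\theta=(4\Lambda)^{1-\theta}\kappa^\theta$. Since $\kappa_\theta\varepsilon^{\theta-1}\leq4\Lambda/\varepsilon$, we get $k+1=\Omega(\delta\kappa_\theta\varepsilon^{\theta-1})$, which matches case (ii) for each fixed $\theta$. The hard instances have order only $2k+3$, so these lower bounds are not obtained by making $\sqrt n$ exceed $k$.

\section{A Necessary and Sufficient Condition for Strong Duality}\label{sec:duality}

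We now make no assumption on \eqref{P}--\eqref{D}. As in \cite[Section 5]{PG}, strong duality is understood as the existence of a KKT point. A sufficient condition for it is given there, in terms of the distance between the iterates and the proximal estimates. For Algorithm \ref{alg}, boundedness of the anchors is both necessary and sufficient. Recall that Lemmas \ref{lem:dir}--\ref{lem:inv} and \ref{lem:count} hold for every problem.

\begin{theorem}\label{thm:iff}
Let Algorithm \ref{alg} run with $\varepsilon=0$. The pair \eqref{P}--\eqref{D} has a KKT point if and only if the sequence $\{a_i\}$ is bounded.
\end{theorem}
\begin{proof}
If a KKT point exists, the anchors are bounded by Lemma \ref{lem:anchor}. Conversely, let $\{a_i\}$ be bounded. After an unsuccessful stage $d_{i+1}=2\|a_{i+1}-a_i\|$, and after a successful one $d_{i+1}=d_i/2$. Hence $\{d_i\}$ is bounded. If infinitely many stages are unsuccessful, then $\eta_i\to0$ and so $r_i=\eta_id_i\to0$. Otherwise $r_i$ is eventually halved at every stage, and again $r_i\to0$. By \eqref{eq:inv}, the triples at the starts of the stages have bounded components $(X,y)$, while their residuals and complementarity gaps tend to zero. Their components $Z$ are then bounded as well, and any limit point is a KKT point.
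\end{proof}

The same estimates give a finite test, with the complexity of Theorem \ref{thm:main}(i).

\begin{theorem}
Let $\varepsilon,\Lambda>0$ and $\bar D=\Lambda+\|\Res(\hat v)\|/L$. Modify Algorithm \ref{alg} so that each stage first checks whether $d_i>3\bar D$, and stops if so. On any problem, the modified algorithm stops after
\[
O\Big(\sqrt n\,\log\Big(2+\frac{L\bar D}\varepsilon\Big)+\frac{\delta\bar D}\varepsilon\Big)
\]
iterations. If it stops at the new test, then no KKT point has $\|w^*-\hat w\|\leq\Lambda$. Otherwise it returns a triple with $X,Z\succ0$, $\|\Res(v)\|\leq\varepsilon$ and $\langle X,Z\rangle\leq\varepsilon\bar D/20$.
\end{theorem}
\begin{proof}
Every executed stage has $r_i>\varepsilon$ and $d_i\leq3\bar D$. The iteration bound is therefore Lemma \ref{lem:count} with $\varphi(r)=3\bar D/r$. If some KKT point has $\|w^*-\hat w\|\leq\Lambda$, then $D\leq\bar D$, and Lemma \ref{lem:anchor} shows that the new test is never met. The bounds on the returned triple follow from \eqref{eq:inv}.
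\end{proof}

\section{Conclusions}\label{sec:concl}

We have presented an inexact IP-PMM for SDP whose iteration bound is the classical square-root bound plus a term proportional to the regularization limit $\delta$. The method requires only the existence of a KKT point, and it adapts to the distance to the solution set and to any H\"olderian error bound. The additional term is the smallest possible, up to a constant factor, among $\delta$-regularized Newton methods. In the setting of \cite{PG}, the bound $O(n^4\log(1/\varepsilon))$ becomes $O(\sqrt n\log(1/\varepsilon))$, while the final regularization may be $\sqrt n$ times larger.

These results concern the parameter rules of Section \ref{sec:alg}, and we make no claim about the worst case of the original rules in \cite{PG}. The neighbourhood is narrow, the constants have not been optimized, and the method has not been tested numerically. A natural next question is whether an additive bound also holds for the wide neighbourhoods used in practice.

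\end{document}
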